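\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\bE}{\bsy{E}}
\newcommand{\bQ}{\bsy{Q}}
\newcommand{\bPhi}{\bsy{\Phi}}
\newcommand{\bphi}{\bsy{\phi}}
\newcommand{\bsig}{\bsy{\sigma}}
\newcommand{\beps}{\bsy{\varepsilon}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{An Elementary Proof of the Noise Robustness of\\ Simultaneous Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous orthogonal matching pursuit (SOMP) estimates the joint support of several sparse signals from their linear measurements. For additive Gaussian noise, Determe, Louveaux, Jacques, and Horlin bounded the probability that SOMP selects an incorrect atom within a given number of iterations. Their proof rests on the concentration of Lipschitz functions of Gaussian vectors. This paper gives a short, self-contained proof of their theorem, with the same hypotheses, the same exponent, and a slightly smaller prefactor. The signal is eliminated by a deterministic inequality before any probability is computed. A one-dimensional integral and Markov's inequality then replace the concentration theorem. As by-products, a similar bound is obtained for sub-Gaussian noise, and the combinatorial factor is removed when the noiseless hypotheses hold uniformly in the signal.
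\end{abstract}

\section{Introduction}

Compressed sensing deals with signals that have few non-zero entries and are observed through fewer linear measurements than their dimension \cite{FR}. When several such signals are active at the same positions, these positions can be estimated jointly. Simultaneous orthogonal matching pursuit (SOMP) \cite{TGS} does so greedily, one position at a time. The question studied here is how likely measurement noise is to mislead it.

We write $[n] := \{1, \dots, n\}$, and $|A|$ for the number of elements of a set $A$. The \textit{joint support} of the columns of a matrix is the set of indices of its non-zero rows.

\subsection{Objective and signal model}\label{subsec:model}

Our objective is a simpler proof of the main theorem of Determe, Louveaux, Jacques, and Horlin \cite[Theorem~3]{DLJH}, whose signal model we keep. A deterministic matrix $\bsy{X} \in \mathbb{R}^{n \times K}$ with joint support $\cS$ is observed through
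\begin{equation}\label{eq:model}
\bsy{Y} = \bPhi \bsy{X} + \bE.
\end{equation}
The matrix $\bPhi \in \mathbb{R}^{m \times n}$ is deterministic, and its columns $\bphi_1, \dots, \bphi_n$, called \textit{atoms}, have unit $\ell_2$ norm. The columns $\bsy{e}_k \sim \mathcal{N}(0, \sigma_k^2 \bsy{I})$ of $\bE$ are independent, and $\bsig := (\sigma_1, \dots, \sigma_K)^{\tr} \neq \bsy{0}$. An atom is \textit{correct} if its index lies in $\cS$, and \textit{incorrect} if its index lies in $\overline{\cS} := [n] \setminus \cS$. Both sets are taken to be non-empty.

\subsection{Detailed contribution}

The theorem of \cite{DLJH}, stated in full as Theorem~\ref{thm:main} below, bounds the probability of an incorrect selection during the first $s+1$ iterations by
\begin{equation*}
n\, \cC_s \exp\left[ - \frac{\Delta^2}{8 \|\bsig\|_2^2} \right], \qquad \cC_s := \sum_{t=0}^{s} \binom{|\cS|}{t}.
\end{equation*}
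Here $\Delta > 0$ is the guaranteed margin of the noiseless decisions minus $\sqrt{2/\pi}\, \|\bsig\|_1$.

The original proof studies the noisy SOMP metrics themselves. It identifies each metric with a sum of folded normal variables whose parameters depend on the signal, and separates correct from incorrect atoms by a threshold. It then shows that the metrics are Lipschitz functions of a Gaussian vector, invokes the Gaussian concentration theorem, and bounds the gap between their expectations. The concentration theorem is needed with its optimal constant. It is imported from \cite{FR}, and is usually derived from Gaussian isoperimetry or from a logarithmic Sobolev inequality.

Our proof dispenses with this theorem, as well as with the Lipschitz lemma, the threshold, and the distributions and expectations of the metrics. It has two steps.
\begin{itemize}
\item The metric of the best correct atom is bounded from below by freezing its signs at their noiseless values. An incorrect selection then forces the $\ell_1$ norm of a pure noise vector, plus one centered normal variable, to exceed the noiseless margin.
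\item The exponential moments of these two terms are products of elementary integrals. One application of Markov's inequality gives both constants of the theorem, $\sqrt{2/\pi}$ and $8$.
\end{itemize}
A union bound concludes. Two by-products, neither of which is needed for the proof, are recorded afterwards.

\subsection{Related work}

The closest work is \cite{DLJH}, and we know of no other proof of its theorem. We retain from it the comparison with the best noiseless correct atom, and the union bound over intermediate supports, which was used earlier in \cite{GRSV, ER}. The idea of charging the noise bias to the incorrect atoms only is also due to \cite[Section~6.1]{DLJH}. It is applied there to expectations, whereas we apply it to each realization of the noise.

Splitting the metric into signal and noise by the triangle inequality is standard; see Cai and Wang \cite{CW} for $K = 1$, and W.~Zhang and Kim \cite{ZK} for SOMP with an $\ell_2$ metric. A weighted form of SOMP is analyzed under Gaussian noise in \cite{NS}. Fixing a sign vector is an instance of $\ell_1$--$\ell_\infty$ duality, and it appears in the noiseless analysis of \cite[Section~4.1]{ERC}. Our probabilistic step is Chernoff's classical method. The moment generating function of the absolute value of a normal variable is known \cite{TBH}, and Krahmer and Ward \cite{KW}, among others, have used it to control the $\ell_1$ norm of a Gaussian vector. Finally, one by-product borrows from T.~Zhang \cite{Zhang} the idea of comparing the greedy iterates with the least squares fit on the true support.

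\subsection{Outline}

Section~\ref{sec:SOMP} recalls the algorithm, Section~\ref{sec:prereq} proves the only lemma, and Section~\ref{sec:noiseless} states the noiseless hypotheses. The theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:further} presents the by-products, whose proofs are in the Appendix.

\subsection{Conventions}

Vectors are columns. The submatrix $\bPhi_{\cT}$ consists of the atoms indexed by $\cT \subseteq [n]$, and $\bPhi_{\cT}^{+}$ is its pseudoinverse. The orthogonal projector onto the orthogonal complement of these atoms is $\bQ_{\cT} := \bsy{I} - \bPhi_{\cT} \bPhi_{\cT}^{+}$, with $\bQ_{\emptyset} := \bsy{I}$. The sign of a vector is taken entrywise, with $\mathrm{sign}(0) := 1$. We abbreviate
\begin{equation*}
\kappa := \sqrt{2/\pi}.
\end{equation*}

\section{Simultaneous orthogonal matching pursuit}\label{sec:SOMP}

SOMP starts from $\cS_0 = \emptyset$. At iteration $t = 0, 1, \dots$, it correlates every atom with the residual $\bQ_{\cS_t} \bsy{Y}$ and selects one with the largest metric:
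\begin{equation*}
j_t \in \operatorname*{arg\,max}_{j \in [n]} \| \bsy{Y}^{\tr} \bQ_{\cS_t} \bphi_j \|_1, \qquad \cS_{t+1} := \cS_t \cup \{ j_t \}.
\end{equation*}
Ties may be broken arbitrarily. For $\cT \subseteq \cS$, the largest noiseless metrics of the correct and of the incorrect atoms are
\begin{equation*}
\gamma_c(\cT) := \max_{j \in \cS} \| (\bPhi \bsy{X})^{\tr} \bQ_{\cT} \bphi_j \|_1, \qquad
\gamma_i(\cT) := \max_{j \in \overline{\cS}} \| (\bPhi \bsy{X})^{\tr} \bQ_{\cT} \bphi_j \|_1.
\end{equation*}
In \cite{DLJH}, they are written $\gamma_c^{(t, \bsy{P})}$ and $\gamma_i^{(t, \bsy{P})}$, with $t = |\cT|$ and $\bsy{P} = \bsy{I} - \bQ_{\cT}$.

\section{Technical prerequisites}\label{sec:prereq}

Let $g \sim \mathcal{N}(0,1)$ and $a \geq 0$. Completing the square gives $\mathbb{E}\, e^{a g} = e^{a^2/2}$, and also
\begin{equation}\label{eq:mgf}
\mathbb{E}\, e^{a |g|} = \kappa \int_0^{\infty} e^{a x - x^2/2} \, dx = e^{a^2/2} \left( 1 + \kappa \int_{-a}^{0} e^{-y^2/2} \, dy \right) \leq e^{a^2/2} (1 + \kappa a) \leq e^{a^2/2 + \kappa a}.
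\end{equation}

\begin{lem}\label{lem:tail}
Let $\bsy{u}, \bsy{v} \in \mathbb{R}^m$ and $\beps \in \{-1, 1\}^K$ be deterministic, with $\|\bsy{u}\|_2, \|\bsy{v}\|_2 \leq 1$. For every $r > 0$,
\begin{equation*}
\mathbb{P} \left[ \| \bE^{\tr} \bsy{u} \|_1 - \langle \beps, \bE^{\tr} \bsy{v} \rangle \geq \kappa \|\bsig\|_1 + r \right] \leq \exp\left[ - \frac{r^2}{8 \|\bsig\|_2^2} \right].
\end{equation*}
\end{lem}

\begin{proof}
Put $A := \sum_k ( |\langle \bsy{e}_k, \bsy{u} \rangle| - \kappa \sigma_k )$ and $B := - \sum_k \varepsilon_k \langle \bsy{e}_k, \bsy{v} \rangle$, so that the event reads $A + B \geq r$. Each sum has independent terms, and the inner products with $\bsy{e}_k$ are centered normal variables with standard deviation at most $\sigma_k$. For $\lambda > 0$, the two formulas above therefore bound both $\mathbb{E}\, e^{\lambda A}$ and $\mathbb{E}\, e^{\lambda B}$ by $e^{\lambda^2 \|\bsig\|_2^2 / 2}$. By Markov's inequality and the convexity of the exponential,
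\begin{equation*}
e^{\lambda r/2}\, \mathbb{P}[A + B \geq r] \leq \mathbb{E}\, e^{\lambda (A + B)/2} \leq \frac{\mathbb{E}\, e^{\lambda A} + \mathbb{E}\, e^{\lambda B}}{2} \leq e^{\lambda^2 \|\bsig\|_2^2 / 2}.
\end{equation*}
Take $\lambda = r / (2 \|\bsig\|_2^2)$.
\end{proof}

Note that $A$ and $B$ need not be independent of each other.

\section{Hypotheses on SOMP without noise}\label{sec:noiseless}

Fix $0 \leq s < |\cS|$, and call a set $\cT$ \textit{admissible} if $\cT \subseteq \cS$ and $|\cT| \leq s$. There are $\cC_s$ admissible sets. The hypothesis of \cite[Theorem~3]{DLJH} is that three numbers $\Gamma > 1$, $\psi$, and $\tau_X$ satisfy
\begin{equation}\label{eq:hyp}
\gamma_c(\cT) \geq \Gamma \, \gamma_i(\cT) \quad \text{and} \quad \gamma_c(\cT) \geq \psi \tau_X \quad \text{for every admissible } \cT.
\end{equation}
It enters the proof only through the resulting margin
\begin{equation}\label{eq:margin}
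\gamma_c(\cT) - \gamma_i(\cT) \geq \left( 1 - \frac{1}{\Gamma} \right) \gamma_c(\cT) \geq \left( 1 - \frac{1}{\Gamma} \right) \psi \tau_X.
\end{equation}

\section{Upper bound on the probability of an error within $s+1$ iterations}\label{sec:main}

The following statement is \cite[Theorem~3]{DLJH}, with the factor $n$ lowered to $n - |\cS|$. The quantity $\Delta$ is denoted there by $\Delta \mathbb{E}$.

\begin{thm}\label{thm:main}
In the model of Section~\ref{subsec:model}, assume that (\ref{eq:hyp}) holds and that
\begin{equation*}
\Delta := \left( 1 - \frac{1}{\Gamma} \right) \psi \tau_X - \sqrt{\frac{2}{\pi}} \, \|\bsig\|_1 > 0.
\end{equation*}
Then the probability that SOMP selects an incorrect atom at one or more of the iterations $0, \dots, s$ is at most
\begin{equation}\label{eq:main}
(n - |\cS|) \, \cC_s \exp\left[ - \frac{\Delta^2}{8 \|\bsig\|_2^2} \right].
\end{equation}
Moreover, $\cC_s \leq \left( \frac{e |\cS|}{s} \right)^s \leq \left( \frac{e (|\cS| + s - 1)}{s} \right)^s + 1$ for $s \geq 1$.
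\end{thm}

\begin{proof}
Fix an admissible set $\cT$. The metric of atom $j$ for the residual $\bQ_{\cT} \bsy{Y}$ is $\| \bsy{b}_j + \bsy{z}_j \|_1$, where
\begin{equation*}
\bsy{b}_j := (\bPhi \bsy{X})^{\tr} \bQ_{\cT} \bphi_j \quad \text{and} \quad \bsy{z}_j := \bE^{\tr} \bQ_{\cT} \bphi_j.
\end{equation*}
Choose $\ell \in \cS$ with $\| \bsy{b}_{\ell} \|_1 = \gamma_c(\cT)$, and let $\beps := \mathrm{sign}(\bsy{b}_{\ell})$. Neither depends on the noise. For $j \in \overline{\cS}$, let $F_{\cT, j}$ be the event that the metric of atom $j$ is at least that of atom $\ell$. On this event,
\begin{equation*}
\gamma_c(\cT) + \langle \beps, \bsy{z}_{\ell} \rangle = \langle \beps, \bsy{b}_{\ell} + \bsy{z}_{\ell} \rangle \leq \| \bsy{b}_{\ell} + \bsy{z}_{\ell} \|_1 \leq \| \bsy{b}_j + \bsy{z}_j \|_1 \leq \gamma_i(\cT) + \| \bsy{z}_j \|_1,
\end{equation*}
so that $\| \bsy{z}_j \|_1 - \langle \beps, \bsy{z}_{\ell} \rangle \geq \kappa \|\bsig\|_1 + \Delta$ by (\ref{eq:margin}). Lemma~\ref{lem:tail}, with $\bsy{u} = \bQ_{\cT} \bphi_j$ and $\bsy{v} = \bQ_{\cT} \bphi_{\ell}$, gives $\mathbb{P}[F_{\cT, j}] \leq \exp[ - \Delta^2 / (8 \|\bsig\|_2^2) ]$.

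If the first incorrect selection takes place at iteration $t \leq s$, then $\cS_t$ is admissible and $F_{\cS_t, j_t}$ occurs. The failure event is thus contained in the union of the $(n - |\cS|) \, \cC_s$ events $F_{\cT, j}$, which proves (\ref{eq:main}).

Finally, for $s \geq 1$ and $x := s / |\cS| \leq 1$, the binomial theorem gives the usual estimate $x^s \cC_s \leq (1 + x)^{|\cS|} \leq e^s$.
\end{proof}

The two noise terms of the bound can be traced as follows.
\begin{itemize}
\item The bias $\sqrt{2/\pi}\, \|\bsig\|_1$ comes from the factor $e^{\kappa a}$ in (\ref{eq:mgf}). It is paid only once, because the frozen signs make the noise on the correct atom linear, hence centered. Using the triangle inequality on both atoms would double it.
\item The denominator $8 \|\bsig\|_2^2 = 2 (2 \|\bsig\|_2)^2$ is that of a Gaussian tail for the sum of two possibly dependent fluctuations, each of scale $\|\bsig\|_2$.
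\end{itemize}

\section{Further consequences of the method}\label{sec:further}

\subsection{Probability of failure under signal-independent hypotheses}

The factor $\cC_s$ accounts for the dependence of $\cS_t$ on the noise, and \cite[Section~6.2]{DLJH} points to it as a weakness of the analysis. It can be avoided if (\ref{eq:hyp}) is assumed for all signals with joint support $\cS$, and not only for $\bsy{X}$. The idea, taken from \cite{Zhang}, is to absorb into the signal the part of the noise that lies in the span of the correct atoms. The rest of the noise is then unaffected by the projections. Below, $\lambda_{\min}$ denotes the smallest eigenvalue.

\begin{thm}\label{thm:uniform}
Let $\Gamma > 1$ and $0 < \psi \leq \lambda_{\min}(\bPhi_{\cS}^{\tr} \bPhi_{\cS})^{1/2}$. Assume that (\ref{eq:hyp}) holds when $\bsy{X}$ is replaced by any $\bsy{Z} \in \mathbb{R}^{n \times K}$ with joint support $\cS$, where $\tau_Z := \min_{\ell \in \cS} \sum_{k=1}^K |Z_{\ell, k}|$. If $\Delta > 0$, then the bound (\ref{eq:main}) holds with $|\cS|$ in place of $\cC_s$.
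\end{thm}

The explicit values of $\Gamma$ and $\psi$ listed in \cite[Section~4]{DLJH} are of this kind. They depend only on $\bPhi$ and $\cS$. Furthermore, if $\delta < 1$ is the restricted isometry constant of order $|\cS|$, the value of $\psi$ given there satisfies
\begin{equation*}
\psi = \frac{(1 - \delta)(1 + \delta)}{1 + \sqrt{|\cS|} \, \delta} \leq 1 - \delta \leq \sqrt{1 - \delta} \leq \lambda_{\min}(\bPhi_{\cS}^{\tr} \bPhi_{\cS})^{1/2}.
\end{equation*}

Suppose, as in \cite[Section~6.3]{DLJH}, that $\Delta \geq \xi \sqrt{K} \|\bsig\|_2$ for some $\xi > 0$. Theorem~\ref{thm:main} recovers the sufficient condition $K \geq 8 \xi^{-2} \log (n \cC_s / p_{\mathrm{err}})$ for a failure probability of at most $p_{\mathrm{err}}$. Under the hypotheses of Theorem~\ref{thm:uniform}, it suffices that
\begin{equation*}
K \geq \frac{8}{\xi^2} \log \frac{n |\cS|}{p_{\mathrm{err}}},
\end{equation*}
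which contains no term linear in the number of iterations.

\subsection{Probability of failure under sub-Gaussian noise}\label{subsec:subg}

Gaussianity was used only through two scalar exponential moments. Assume instead that the $\bsy{e}_k$ are independent and satisfy
\begin{equation}\label{eq:subg}
\mathbb{E}\, e^{\langle \bsy{e}_k, \bsy{u} \rangle} \leq e^{\sigma_k^2 \|\bsy{u}\|_2^2 / 2} \quad \text{for all } \bsy{u} \in \mathbb{R}^m.
\end{equation}
Then Lemma~\ref{lem:tail} and both theorems remain valid with $\sqrt{2/\pi}$ replaced by $1$. The constant $8$ is unchanged.

\section{Conclusion}

The noise robustness theorem of \cite{DLJH} has been proved without the Gaussian concentration theorem. Once the signs of the best correct atom are frozen, an error of SOMP implies an inequality on the noise alone, and Markov's inequality bounds its probability with the required constants. The same estimate extends to sub-Gaussian noise and, under signal-independent hypotheses, gives a bound free of the factor $\cC_s$.

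\appendix
\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:uniform}}

By continuity, the hypothesis extends to every $\bsy{Z}$ whose joint support is contained in $\cS$. For $\ell \in \cS$, let $\bsy{x}^{(\ell)} \in \mathbb{R}^K$ and $\bsy{w}_{\ell} \in \mathbb{R}^m$ be the transposed rows of $\bsy{X}$ and of $\bPhi_{\cS}^{+}$ associated with atom $\ell$. Let $\bsy{Z}$ have transposed rows $\bsy{x}^{(\ell)} + \bE^{\tr} \bsy{w}_{\ell}$ for $\ell \in \cS$, and zero rows elsewhere. Then $\bsy{Y} = \bPhi \bsy{Z} + \bQ_{\cS} \bE$. For $\cT \subseteq \cS$, we have $\bQ_{\cS} \bQ_{\cT} = \bQ_{\cS}$, whence
\begin{equation*}
\bsy{Y}^{\tr} \bQ_{\cT} \bphi_j = (\bPhi \bsy{Z})^{\tr} \bQ_{\cT} \bphi_j + \bE^{\tr} \bQ_{\cS} \bphi_j.
\end{equation*}
The last term vanishes for $j \in \cS$ and does not depend on $\cT$.

Put $\alpha := (1 - 1/\Gamma) \psi$. Suppose that the first incorrect selection takes place at iteration $t \leq s$ and has index $j$. The triangle inequality and (\ref{eq:margin}), applied to $\bsy{Z}$ and $\cT = \cS_t$, give $\| \bE^{\tr} \bQ_{\cS} \bphi_j \|_1 \geq \alpha \tau_Z$. With $\beps_{\ell} := \mathrm{sign}(\bsy{x}^{(\ell)})$, an index $\ell \in \cS$ attaining the minimum in $\tau_Z$ satisfies
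\begin{equation*}
\tau_Z = \| \bsy{x}^{(\ell)} + \bE^{\tr} \bsy{w}_{\ell} \|_1 \geq \| \bsy{x}^{(\ell)} \|_1 + \langle \beps_{\ell}, \bE^{\tr} \bsy{w}_{\ell} \rangle \geq \tau_X + \langle \beps_{\ell}, \bE^{\tr} \bsy{w}_{\ell} \rangle.
\end{equation*}
Failure therefore implies that, for some pair $(\ell, j) \in \cS \times \overline{\cS}$,
\begin{equation*}
\| \bE^{\tr} \bQ_{\cS} \bphi_j \|_1 - \langle \beps_{\ell}, \bE^{\tr} (\alpha \bsy{w}_{\ell}) \rangle \geq \alpha \tau_X = \kappa \|\bsig\|_1 + \Delta.
\end{equation*}
Since $\| \alpha \bsy{w}_{\ell} \|_2 \leq \psi \, \lambda_{\min}(\bPhi_{\cS}^{\tr} \bPhi_{\cS})^{-1/2} \leq 1$, Lemma~\ref{lem:tail} applies to each fixed pair. Summing over the $|\cS| (n - |\cS|)$ pairs completes the proof. \qed

\subsection{Proof of the claim in Section~\ref{subsec:subg}}

Only (\ref{eq:mgf}) needs a substitute, because the bound on $\mathbb{E}\, e^{\lambda B}$ in Lemma~\ref{lem:tail} follows directly from (\ref{eq:subg}). If $\sigma_k = 0$, then $\bsy{e}_k = \bsy{0}$ almost surely. Otherwise, let $h := \langle \bsy{e}_k, \bsy{u} \rangle / \sigma_k$ with $\|\bsy{u}\|_2 \leq 1$. Letting $a \to 0$ in
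\begin{equation*}
1 + \frac{a^2}{2} \, \mathbb{E}\, h^2 \leq \mathbb{E} \cosh(a h) \leq e^{a^2/2}
\end{equation*}
shows that $\mathbb{E}\, h^2 \leq 1$, so $\mathbb{E} |h| \leq 1$. For $a \geq 0$, Jensen's inequality gives $\mathbb{E}\, e^{-a |h|} \geq e^{-a}$, and thus
\begin{equation*}
\mathbb{E}\, e^{a |h|} = \mathbb{E} \left[ e^{a h} + e^{-a h} - e^{-a |h|} \right] \leq e^{a^2/2} \left( 2 - e^{-a - a^2/2} \right) \leq e^{a^2/2} \left( 1 + a + \frac{a^2}{2} \right) \leq e^{a^2/2 + a}.
\end{equation*}
This is the bound (\ref{eq:mgf}) with $1$ in place of $\kappa$. The remaining arguments are unchanged. \qed

\begin{thebibliography}{99}

\bibitem{CW} T.~T. Cai and L.~Wang, ``Orthogonal matching pursuit for sparse signal recovery with noise,'' \textit{IEEE Trans. Inf. Theory}, vol.~57, no.~7, pp.~4680--4688, 2011.

\bibitem{NS} J.-F. Determe, J.~Louveaux, L.~Jacques, and F.~Horlin, ``Simultaneous orthogonal matching pursuit with noise stabilization: Theoretical analysis,'' arXiv:1506.05324, 2015.

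\bibitem{ERC} J.-F. Determe, J.~Louveaux, L.~Jacques, and F.~Horlin, ``On the exact recovery condition of simultaneous orthogonal matching pursuit,'' \textit{IEEE Signal Process. Lett.}, vol.~23, no.~1, pp.~164--168, 2016. Numbering as in arXiv:1508.04040.

\bibitem{DLJH} J.-F. Determe, J.~Louveaux, L.~Jacques, and F.~Horlin, ``On the noise robustness of simultaneous orthogonal matching pursuit,'' \textit{IEEE Trans. Signal Process.}, vol.~65, no.~4, pp.~864--875, 2017. Numbering as in arXiv:1602.03400.

\bibitem{ER} Y.~C. Eldar and H.~Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \textit{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~505--519, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut, \textit{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GRSV} R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst, ``Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms,'' \textit{J. Fourier Anal. Appl.}, vol.~14, no.~5--6, pp.~655--687, 2008.

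\bibitem{KW} F.~Krahmer and R.~Ward, ``A unified framework for linear dimensionality reduction in L1,'' arXiv:1405.1332, 2014.

\bibitem{TGS} J.~A. Tropp, A.~C. Gilbert, and M.~J. Strauss, ``Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit,'' \textit{Signal Processing}, vol.~86, no.~3, pp.~572--588, 2006.

\bibitem{TBH} M.~Tsagris, C.~Beneki, and H.~Hassani, ``On the folded normal distribution,'' arXiv:1402.3559, 2014.

\bibitem{Zhang} T.~Zhang, ``On the consistency of feature selection using greedy least squares regression,'' \textit{J. Mach. Learn. Res.}, vol.~10, pp.~555--568, 2009.

\bibitem{ZK} W.~Zhang and T.~Kim, ``Successful recovery performance guarantees of SOMP under the $\ell_2$-norm of noise,'' arXiv:2108.13855, 2021.

\end{thebibliography}

\end{document}
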